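# Global Subquantile Minimization for Kernel Learning with Arbitrary Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subquantile minimization fits a model to the $(1-\epsilon)n$ samples on which its loss is smallest. It includes least trimmed squares and trimmed maximum likelihood, and it is NP-hard. We show that for the Gaussian design, and for polynomial kernels on Gaussian or Boolean inputs, its global optimum can be matched in polynomial time by trimming a $\mathrm{polylog}(1/\epsilon)$ factor more samples per output coordinate. This holds for every convex loss and arbitrary labels, even when an $\epsilon$ fraction of the features is adversarial. The factor does not depend on the dimension, the norm of the predictor, a margin, or any Lipschitz constant or condition number. The algorithm is a preconditioned trimmed gradient descent. Its analysis replaces the volume in the ellipsoid method by a potential built from random restrictions of the input space. Error bounds nearly linear in $\epsilon$ follow for kernel regression, classification and softmax regression.

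## 1 Introduction

Discarding the samples with the largest loss is a classical defense against corrupted data [Rou84], and it has been analyzed for several statistical models [BJK15, SS19, ADKS22]. Rathnashyam and Gittens [RG] propose it, under the name *subquantile minimization*, as a general method for kernel learning against the following adversary.

**Definition 1 (Strong $\epsilon$-Contamination).** After seeing $n$ independent samples, an adversary replaces at most $\epsilon n$ of them by arbitrary inputs and labels. The learner sees only the result.

The program of [RG] is to show that stationary points of the subquantile objective are good. Feature corruption obstructs any argument based on first-order stationarity alone. Take the linear kernel and the squared loss, fix any predictor, and let $g$ be the sum of residual times feature over the other retained samples. One sample with a tiny residual $r$ and feature vector $-g/r$ makes that predictor stationary.

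We therefore ask whether an efficient algorithm can compete with the *global* minimum. For worst-case inputs it cannot. Given a linear system in which a $1-\epsilon$ fraction of the equations is satisfiable, it is NP-hard to satisfy any fixed positive fraction [GR09]. Even for Gaussian inputs the exact problem contains agnostic learning of halfspaces, which is hard under lattice assumptions [DKR23]. We show that a random design and slightly more trimming remove these obstacles for all convex losses at once.

Write $\mathcal R_p(w)$ for $1/n$ times the sum of the $\lceil pn\rceil$ smallest losses of the predictor $w$.

**Theorem 2 (Informal).** *Consider a polynomial kernel of fixed degree $m$ with $k$ outputs, and $\epsilon$-contaminated Gaussian or Boolean inputs in dimension $d$, with $n\ge\mathrm{poly}(d,k,1/\epsilon)$. Let each sample carry an arbitrary convex loss with values in $[0,B]$ on the hypothesis ball $\mathcal K$. In time $\mathrm{poly}(n,\log(B/\delta))$ one can find $\hat w\in\mathcal K$ with*
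$$\mathcal R_{1-\Lambda\epsilon}(\hat w)\le\min_{w\in\mathcal K}\mathcal R_{1-\epsilon}(w)+\delta,\qquad \Lambda=O\big(k\log^{2m}(1/\epsilon)\big).$$
*Moreover, every $w\in\mathcal K$ is matched by some iterate of the algorithm on a common set of $(1-\Lambda\epsilon)n$ uncorrupted samples.*

The case $m=1$ is the Gaussian design of [RG] in finite dimension. We use none of the results of [RG].

### 1.1 Related Work

**Least trimmed squares [Rou84, MNP+14, MGM26].** Exact algorithms enumerate hyperplane arrangements or use branch and bound, and are not polynomial in the dimension. For halfspaces on arbitrary inputs, the classical efficient guarantee loses a factor nearly linear in the dimension [KL93]. We know of no earlier polynomial-time guarantee for general trimmed convex losses with a dimension-free trimming factor.

**Iterative trimming [BJK15, SS19, ADKS22, RG24].** These works alternate between trimming and fitting. They assume that the clean labels follow a linear, generalized linear or single-neuron model, and they bound the parameter error.

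**Robust gradient methods [DKK+19, PSBR20].** These methods handle general losses. Their error scales with $\sqrt\epsilon$ times a bound on the standard deviation of the gradients, and also depends on the radius or the curvature of the problem. Sum-of-squares methods [KKM18, BP21] treat regression under moment assumptions.

**Robust threshold functions [DKS18, DKK+24, CKSV25, Hyp26, DIM26].** These problems are the case of our theorem in which the loss is a hinge and the optimum is zero. For Gaussian polynomial thresholds, [DKK+24] obtains error $\epsilon^{1-c}$ and asks for $\tilde O(\epsilon)$. For halfspaces on the cube, [CKSV25] obtains $\epsilon^{\Omega(1)}$ and [Hyp26] obtains $\tilde O(\epsilon)$. For multi-class linear classifiers, [DIM26] obtains error linear in $\epsilon$ when $k=3$ or under a regularity assumption.

**Borrowed ideas.** Our update resembles the online Newton step [HAK07]. Normalizing samples by an adapted quadratic form is the idea of the Forster transform [DKT21]. Our stationarity equation for that form is of the type satisfied by Gaussian extremizers of Brascamp–Lieb inequalities [BCCT08]. Sampling a set by a random subspace through hypercontractivity appears in [KR11], and hashing Boolean coordinates into buckets in [Per04]. Filtering against known second moments comes from [DKK+16, DKS18]. Comparing predictors through robust means of loss differences comes from [LM20, OR23], whose estimators are not known to be efficiently computable.

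### 1.2 Contributions

1. We give a polynomial-time algorithm that matches the global optimum of the subquantile objective for all convex losses, with a dimension-free increase in trimming (Theorem 11).
2. We construct a potential on ellipsoids that behaves like log-volume in dimension $O(k\log^{2m}(1/\epsilon))$, although the parameter space has dimension about $kd^m$ (Lemmas 6 and 8).
3. We derive bounds nearly linear in $\epsilon$ for the three tasks considered in [RG] (Corollaries 13–15).

## 2 Subquantile Minimization

**Assumption 3 (Design).** The clean inputs are drawn independently from $\mu$, which is $\mathcal N(0,I_d)$ or the uniform distribution on $\{\pm1\}^d$. The coordinates of the feature map $\phi$ are given polynomials of degree at most $m$, where $m\ge1$.

Examples are $\phi(x)=\Sigma^{1/2}x$ and the kernel $(1+\langle x,x'\rangle)^m$. A predictor is $f_w(x)=(\langle w_a,\phi(x)\rangle)_{a\le k}$. Its parameter $w\in\mathbb R^N$ lies in $\mathcal K=\{\|w\|_2\le R\}$.

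Observed sample $i$ consists of an input $x_i$ and a convex function $\ell_i:\mathbb R^k\to[0,\infty)$, accessible through values and subgradients. The label is part of $\ell_i$. We write $\ell_i(w)=\ell_i(f_w(x_i))$ and assume $\ell_i\le B$ on $\mathcal K$. The objective is
$$\mathcal R_p(w)=\frac1n\min_{|S|\ge pn}\sum_{i\in S}\ell_i(w).$$
When $pn$ is an integer, this is $p$ times the empirical $p$-subquantile of [RG].

Logarithms are natural, $C$ denotes a large absolute constant, and $\|u\|_P^2=u^\top Pu$. Set
$$L=\lceil\log(4^{m+3}/\epsilon)\rceil,\qquad \Lambda=5000\,k(5L^2)^m,\qquad \eta=\frac1n\big\lceil4800\,k(5L^2)^m\epsilon n\big\rceil .$$
We assume $\Lambda\epsilon<1$ and $0<\delta<B$, since otherwise there is nothing to prove. We will have $\epsilon n\ge1$, so $\eta+3\epsilon\le\Lambda\epsilon$.

Subgradients at an input $x$ lie in $V(x)=\{a\otimes\phi(x):a\in\mathbb R^k\}$. For a subspace $V\subseteq\mathbb R^N$, let the rows of $E_V$ be an orthonormal basis of $V$. For $G\succ0$, put $\Pi_V(G)=E_V^\top(E_VGE_V^\top)^{-1}E_V$, with $\Pi_{\{0\}}=0$. Then
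$$u^\top\Pi_V(G)u=\max_{0\ne z\in V}\frac{\langle z,u\rangle^2}{z^\top Gz},\tag{1}$$
which increases with $V$.

**Definition 4 (Random Block).** A block of order $r$ is the family of points $x(\theta)$, $\theta\in\{\pm1\}^r$, generated as follows.

- In the Gaussian case, $x(\theta)=r^{-1/2}\sum_a\theta_a\gamma_a$ with independent $\gamma_a\sim\mu$.
- In the Boolean case, $x(\theta)_i=s_i\theta_{h(i)}$ with independent uniform $s\in\{\pm1\}^d$ and $h:[d]\to[r]$.

The subspace of the block is the span of all the $V(x(\theta))$. It has dimension at most $k(r+1)^m$, because $\phi(x(\theta))$ has degree at most $m$ in $\theta$.

Let $j_*=1+\lceil(\log N)/L\rceil$. For each level $j=1,\dots,j_*$, draw $J$ independent blocks of order $r_j=4j^2L^2$, where $J=\lceil CN^2(r_{j_*}+\log 2N)\rceil$. Give each of their subspaces the weight $c_V=j^{-2m-2}/J$. Add the whole space $\mathbb R^N$ with weight $1/N$. Summing over this list, define
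$$F(G)=\sum_Vc_V\log\det(E_VGE_V^\top),\qquad\text{so that}\qquad \nabla F(G)=\sum_Vc_V\Pi_V(G).$$
The weighted dimension of the list is
$$D=\sum_Vc_V\dim V\le1+k(5L^2)^m\sum_jj^{-2}\le2k(5L^2)^m.$$
In particular $D\ge1$ and $\eta\ge2400D\epsilon$.

---

**Input:** samples $(x_i,\ell_i)_{i\le n}$ and parameters $\epsilon,\delta,B,R$.

**Setup:** Draw the blocks and independent reference inputs $x'_1,\dots,x'_n\sim\mu$. Set $w_1=0$, $\bar P_1=I_N/R^2$ and $T=\lfloor2\epsilon^{-2}\log(B/\delta)\rfloor+1$.

**For** $t=1,\dots,T$:

1. *Metric.* Find $G\succ0$ such that $P=\nabla F(G)$ satisfies $\bar P_t/(1+\epsilon^2)\preceq P\preceq\bar P_t$.
2. *Filter.* Find $\omega\in[0,1]^n$ with $\sum_i(1-\omega_i)\le\epsilon n$ and
$$\frac1n\sum_i\omega_i\Pi_{V(x_i)}(G)\preceq\frac1n\sum_i\Pi_{V(x_i')}(G)+3\epsilon P.$$
Let $U=\{i:\omega_i\ge1/2\}$.
3. *Trim.* Compute subgradients $g_i\in V(x_i)$ of $\ell_i$ at $w_t$. Let $H$ consist of the $\eta n$ indices of $U$ with the largest $\|g_i\|_G$, and let $\beta=\min_{i\in H}\|g_i\|_G$. If $\beta=0$, leave the loop. Otherwise put $z_i=g_i/\|g_i\|_G$ for $i\in H$.
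4. *Aggregate.* Set
$$g=\frac1n\Big(\sum_{i\in U\setminus H}\frac{g_i}{\beta}+\frac12\sum_{i\in H}z_i\Big),\qquad \tilde P=P+\frac{\epsilon}{2n}\sum_{i\in H}z_iz_i^\top .$$
5. *Step.* Let $w_{t+1}\in\mathcal K$ be the projection of $w_t-\epsilon\tilde P^{-1}g$ onto $\mathcal K$ in $\|\cdot\|_{\tilde P}$, computed to accuracy $\epsilon^2/3$ in that norm. Set $\bar P_{t+1}=\tilde P/(1+46\epsilon^2)$.

**Return** the iterates, and the iterate $\hat w$ with the smallest $\mathcal R_{1-\Lambda\epsilon}$.

*Figure 1: Preconditioned Subquantile Descent.*

---

## 3 Theory

The algorithm maintains the ellipsoid $\{w:\|w-w_t\|_{\bar P_t}\le1\}$. We show that it retains every predictor that has not yet been matched, and that it must nevertheless become thin.

### 3.1 On the Random Blocks

For a symmetric $N\times N$ matrix $M$, define
$$A_M=\{x:\ z^\top Mz>0\text{ for some }z\in V(x)\}.$$
Call a list of $n$ inputs *regular* if, for every $M$, the fraction of the list in $A_M$ is within $\epsilon/N$ of $\mu(A_M)$.

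**Lemma 5 (Good Event).** *If $n\ge CN^4\log(2N)/\epsilon^2$, then the following hold with probability at least $0.99$.*

*(a) The clean inputs and the reference inputs are both regular.*

*(b) For every $j\le j_*$, each $A_M$ with $\mu(A_M)\ge e^{-jL}$ meets at least $J/4$ blocks of level $j$.*

See Appendix A for the proof. The rest of the analysis is deterministic. It uses only (b), the regularity of the reference inputs, and the fact that the observed inputs differ from a regular list in at most $\epsilon n$ places.

In the next three lemmas, $G\succ0$ is arbitrary, $P=\nabla F(G)$, and $Q(x,u)=u^\top\Pi_{V(x)}(G)u$. Their proofs are in Appendices B.1–B.3.

**Lemma 6 (Envelope).** *If $\|u\|_P\le1$, then $Q(x,u)\le N$ for all $x$, and $\mathbb E_\mu(Q(x,u)-4)_+\le\epsilon$.*

By (1), $\sqrt{Q(x,u)}$ bounds the component along $u$ of any normalized gradient at $x$. The lemma says that this is at most $2$ for almost all inputs, whatever their labels. The filter transfers this property to the corrupted sample.

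**Lemma 7 (Filter).** *Step 2 is feasible, even with $2\epsilon$ in place of $3\epsilon$. Every solution has $|U|\ge(1-2\epsilon)n$ and*
$$\sum_{i\in U}(Q(x_i,u)-4)_+\le32\epsilon n\qquad\text{whenever }\|u\|_P\le1.\tag{2}$$

### 3.2 Global Optimality

For $P\succ0$, define the potential
$$\Psi(P)=\inf_{G'\succ0}\{\operatorname{Tr}(PG')-F(G')\}.$$
It is finite because $F$ grows logarithmically. As an infimum of increasing affine functions, it is increasing and concave. Rescaling $G'$ gives
$$\Psi(aP)=\Psi(P)+D\log a.\tag{3}$$
So $\Psi$ scales like a log-determinant in dimension $D$. Yet it detects every sufficiently large set of samples.

**Lemma 8 (Growth).** *Let $|H|=\eta n$, and let $z_i\in V(x_i)$ satisfy $\|z_i\|_G=1$ for $i\in H$. Put $Z=\frac1{|H|}\sum_{i\in H}z_iz_i^\top$. Then $\Psi(P+hZ)\ge\Psi(P)+h/25$ for $0\le h\le1$.*

**Definition 9 (Matching).** Let $I\subseteq[n]$. We say that $w$ *matches* $w'$ on $I$ with slack $\delta$ if some $S\subseteq I$ with $|S|\ge(1-\Lambda\epsilon)n$ satisfies
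$$\sum_{i\in S}\ell_i(w)\le\sum_{i\in S}\ell_i(w')+\delta n.$$

**Lemma 10 (Containment).** *Let $|I|\ge(1-\epsilon)n$, and let $w\in\mathcal K$ satisfy $\|w_t-w\|_{\bar P_t}\le1$. If $w_t$ does not match $w$ on $I$ with slack $0$, then $\beta>0$ in round $t$ and $\|w_{t+1}-w\|_{\bar P_{t+1}}\le1$.*

See Appendix B.4 for the proof. Lemmas 8 and 10 give the main result, proved in Appendix B.5.

**Theorem 11 (Global Subquantile Minimization).** *Under Assumption 3, let $n\ge CN^4\log(2N)/\epsilon^2$. With probability at least $0.99$, the following hold simultaneously for all $\epsilon$-contaminations and all convex losses with $0\le\ell_i\le B$ on $\mathcal K$.*

*(i) For every $w^*\in\mathcal K$ and every $I\subseteq[n]$ with $|I|\ge(1-\epsilon)n$, some iterate of Figure 1 matches $w^*$ on $I$ with slack $\delta$.*

*(ii) The output satisfies*
$$\mathcal R_{1-\Lambda\epsilon}(\hat w)\le\min_{w\in\mathcal K}\mathcal R_{1-\epsilon}(w)+\delta.$$

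*There are at most $2\epsilon^{-2}\log(B/\delta)+1$ rounds. For fixed $m$, the running time is polynomial in $n$, $d$ and $\log(B/\delta)$.*

The design need not always be known.

**Proposition 12 (Unknown Designs).** *For $n\ge\mathrm{poly}(N,1/\epsilon)$, both conclusions of Theorem 11 can be obtained in polynomial time, with probability at least $0.9$, in each of the following cases.*

*(a) The kernel is linear and the clean inputs follow $\mathcal N(0,\Sigma)$ for an unknown $\Sigma\succ0$. Here $\Lambda=O(k\log^3(1/\epsilon))$.*

*(b) The inputs are unmodified and follow an unknown law $\nu\le\kappa\mu$, where $\kappa$ is known. Here $\Lambda$ is defined with $L=\lceil\log(4^{m+3}\kappa/\epsilon)\rceil$, and the time is also polynomial in $\log\kappa$.*

See Appendix B.6 for the proof.

In the three applications below, $m$ is fixed and constants may depend on it. The data are $\epsilon$-contaminated, Assumption 3 holds, and $\Lambda\epsilon$ is below a small constant. Each bound holds with probability at least $0.9$.

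### 3.3 Kernelized Regression

Part (i) of Theorem 11 compares two predictors on the same samples. This allows a rate nearly linear in $\epsilon$, in place of the $\sqrt\epsilon$ rate stated in [RG, Theorem 14].

**Corollary 13.** *Let $k=1$ and $y=f_{w^*}(x)+\xi$, where $w^*\in\mathcal K$ and $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $x$. With $n\ge\mathrm{poly}(N,1/\epsilon)$, one can select in polynomial time an iterate $w$ with*
$$\|f_w-f_{w^*}\|_{L^2(\mu)}=O\big(\sigma\epsilon\log^{(5m+1)/2}(1/\epsilon)+\sqrt\delta\big).$$

See Appendix C for the proof. For $m=1$, a smaller logarithmic factor is already known [DKS19].

### 3.4 Kernelized Binary and Multi-Class Classification

**Corollary 14.** *Let $y\in[k]$. Suppose some classifier $\arg\max_af_a(x)$ with polynomial scores of degree at most $m$ has error at most $\epsilon$, counting ties as errors. With $\mathrm{poly}(d,k,1/\epsilon)$ samples and time, one can find a classifier of the same form with error $O(k\epsilon\log^{2m}(1/\epsilon))$.*

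See Appendix D.1 for the proof. The case $k=2$ gives the $\tilde O(\epsilon)$ bound asked for in [DKK+24]. Error $\Omega(\epsilon)$ is unavoidable [BEK02].

### 3.5 Kernelized Logistic and Softmax Regression

Let $\ell(v,y)=\log\sum_ae^{v_a}-v_y$ be the cross-entropy, with $k\ge2$. The bound stated in [RG, Theorem 17] grows exponentially with $R$. The following excess risk bound does not depend on $R$, and the model may be misspecified.

**Corollary 15.** *Let the conditional law of $y\in[k]$ be arbitrary. With samples and time polynomial in $d$, $N$, $1/\epsilon$, $\log(2+R\,\mathbb E\|\phi\|_2)$ and $\log B$, one can find a mixture $\hat p$ of $\mathrm{softmax}(f_{\hat w})$ and the uniform distribution such that*
$$\mathbb E[-\log\hat p(y\mid x)]\le\min_{w\in\mathcal K}\mathbb E\,\ell(f_w(x),y)+O\big(\Lambda\epsilon\log(k/\epsilon)\big).$$

See Appendix D.2 for the proof.

### 3.6 Optimization

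We count real arithmetic operations and oracle calls. A block subspace is computed by expanding $\phi(x(\theta))$ in $\theta$, so the $2^r$ points are never listed. Steps 1 and 2 are convex programs that require only inverse-polynomial accuracy. Step 5 is a one-dimensional search for a Lagrange multiplier. Appendix B.7 gives the details.

## 4 Discussion

**Theory.** The trimmed samples drive the proof. Suppose an iterate fails to match $w$ for every choice of which trimmed samples to restore. Then either the aggregated gradient moves the iterate toward $w$, or the two predictors nearly agree along the trimmed gradients. In the second case the ellipsoid can be contracted in those directions.

**General Assumptions.** Nothing is assumed about the labels in Theorem 11. The feature space must be finite-dimensional, although $\Lambda$ does not depend on its dimension. For an infinite-dimensional Gaussian design with known covariance, the theorem applies to each finite spectral truncation. With corrupted features and $m\ge2$, we need to know $\mu$. The sample size and constants are far from practical.

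**Future Work.** We do not know whether $\Lambda$ can be made independent of $\epsilon$, or whether nearly linear sample size suffices. We also do not know whether one efficiently computable predictor can match every $w^*$ in part (i) at once.

## A Probability Theory

We use three standard facts.

**Fact 16 (VC Inequality [Ver18]).** For a class of sets of VC dimension $v$ and $n$ independent samples, all empirical frequencies are within $C\sqrt{v/n}+s$ of their probabilities, except with probability $e^{-2ns^2}$.

**Fact 17 (Sign Patterns [PR93]).** Any $s$ real polynomials of degree at most $b$ in $v$ variables have at most $(Cbs)^v$ sign patterns.

**Fact 18 (Hypercontractivity [OD14]).** Let $x,x'\sim\mu$ be $\rho$-correlated. Then $\Pr(x\in A,\,x'\in A)\le\mu(A)^{2/(1+|\rho|)}$. Also, a polynomial $v$ of degree at most $m$ satisfies $\|v\|_q\le(q-1)^{m/2}\|v\|_2$ for $q\ge2$.

For negative $\rho$, the first inequality is the two-set inequality applied to $A$ and $-A$.

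**Proof of Lemma 5.** The condition $x\notin A_M$ says that a symmetric $k\times k$ matrix, linear in $M$, is negative semidefinite. This is decided by the signs of the $k$ coefficients of its characteristic polynomial, which have degree at most $k$ in $M$. By Fact 17, the sets $A_M$ cut out at most $(Ck^2s)^{N^2}$ subsets of any $s$ points. Their VC dimension is therefore $O(N^2\log2N)$, and Fact 16 gives (a).

For (b), fix a set $A$ with $a=\mu(A)\ge e^{-jL}$ and draw a block of order $r=4j^2L^2$. Let $Y$ be the fraction of $\theta$ with $x(\theta)\in A$, so $\mathbb EY=a$. For fixed $\theta,\theta'$, the points $x(\theta),x(\theta')$ are $\rho$-correlated with $\rho=\langle\theta,\theta'\rangle/r$. By Fact 18,
$$\frac{\mathbb EY^2}{a^2}\le\mathbb E_{\theta,\theta'}\,e^{2|\rho|\log(1/a)}\le\mathbb E\,e^{\sqrt r|\rho|}\le2\,\mathbb E\,e^{\sqrt r\rho}\le2\sqrt e .$$
Hence the block meets $A$ with probability at least $(\mathbb EY)^2/\mathbb EY^2>0.3$.

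Any $s$ blocks contain at most $s2^r$ points. So the events "the block meets $A_M$" form a class of VC dimension $O(N^2(r+\log2N))$. Apply Fact 16 with accuracy $0.05$ and take a union bound over the levels. ∎

## B Proofs for Structural Results

### B.1 Proof of Lemma 6

We have $\sum_Vc_V\,u^\top\Pi_V(G)u\le1$. The term $V=\mathbb R^N$ and (1) give $Q\le N$.

The set $\{x:Q(x,u)>s\}$ equals $A_{uu^\top-sG}$. Suppose it has measure at least $e^{-jL}$ for $s=4j^{2m+2}$. Then it meets $J/4$ blocks of level $j$. By (1), each of them has $u^\top\Pi_V(G)u>4j^{2m+2}$, so together they contribute more than $1$. This is impossible. Thus
$$\mu\{Q>4j^{2m+2}\}<e^{-jL}\qquad(j\le j_*).$$
Integrate the tail, using $j+1\le2^j$ and $4^{m+1}e^{-L}\le\epsilon/16$:
$$\mathbb E(Q-4)_+\le\sum_{j<j_*}4(j+1)^{2m+2}e^{-jL}+Ne^{-j_*L}\le4\sum_{j\ge1}(\epsilon/16)^j+e^{-L}\le\epsilon.\qquad∎$$

### B.2 Proof of Lemma 7

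Let $x_i^\circ$ be the regular list, and let $I_0$ be the set of indices where it agrees with the observed inputs. Fix $\|u\|_P\le1$. Write $Q_i^\circ$, $Q_i'$ and $Q_i$ for the values of $Q(\cdot,u)$ at $x_i^\circ$, $x_i'$ and $x_i$.

Integrate the regularity bound over the level sets $\{Q>s\}$ for $0\le s\le N$. Together with Lemma 6, this gives
$$\Big|\sum_iQ_i^\circ-\sum_iQ_i'\Big|\le2\epsilon n,\qquad\sum_i(Q_i^\circ-4)_+\le2\epsilon n.$$
By the first inequality, $\omega=\mathbf 1_{I_0}$ is feasible with $2\epsilon$ in place of $3\epsilon$.

Now take any solution $\omega$. Markov's inequality gives $|U|\ge(1-2\epsilon)n$. The numbers $\alpha_i=1-\omega_i\mathbf 1\{i\in I_0\}$ lie in $[0,1]$ and sum to at most $2\epsilon n$. Therefore
$$\sum_{i\notin I_0}\omega_iQ_i\le\sum_iQ_i^\circ+5\epsilon n-\sum_{i\in I_0}\omega_iQ_i^\circ=5\epsilon n+\sum_i\alpha_iQ_i^\circ\le(5+8+2)\epsilon n.$$
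So $\sum_{U\setminus I_0}Q_i\le30\epsilon n$. The indices of $I_0$ contribute at most $2\epsilon n$ to (2). ∎

### B.3 Proof of Lemma 8

For $G'\succ0$, let $\lambda_{V,a}$ be the eigenvalues of $(E_VGE_V^\top)^{-1}E_VG'E_V^\top$. Since $P=\sum_Vc_V\Pi_V(G)$,
$$[\operatorname{Tr}(PG')-F(G')]-[\operatorname{Tr}(PG)-F(G)]=\sum_Vc_V\sum_a(\lambda_{V,a}-1-\log\lambda_{V,a})=:\mathcal D(G').\tag{4}$$
Every summand is nonnegative, so $G$ attains $\Psi(P)$. It follows that
$$\Psi(P+Z)-\Psi(P)=\inf_{G'\succ0}\{\mathcal D(G')+\operatorname{Tr}(ZG')\}.$$
We show that the expression in braces is at least $1/25$. This is clear if $\operatorname{Tr}(ZG')\ge1/4$.

Otherwise, more than half of the $i\in H$ satisfy $z_i^\top G'z_i<\frac12=\frac12z_i^\top Gz_i$. Their inputs lie in $A=A_{G/2-G'}$. At most $\epsilon n$ of them were modified, so regularity gives
$$\mu(A)\ge\eta/2-2\epsilon\ge\epsilon\ge e^{-L}.$$
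By Lemma 5(b), at least $J/4$ blocks of level $1$ meet $A$. Each of them has some $\lambda_{V,a}<1/2$. Hence $\mathcal D(G')\ge\frac14(\log2-\frac12)>\frac1{25}$.

This proves the case $h=1$. Concavity of $\Psi$ gives the rest. ∎

### B.4 Proof of Lemma 10

The set $S_0=I\cap(U\setminus H)$ has at least $(1-3\epsilon-\eta)n\ge(1-\Lambda\epsilon)n$ elements. If $\beta=0$, then $g_i=0$ on $S_0$. In that case $w_t$ minimizes each of these losses and matches $w$. So $\beta>0$.

Put $\Delta=w_t-w$, so $\|\Delta\|_P\le1$. Write $Q_i=Q(x_i,\Delta)$, and $s_i=\langle z_i,\Delta\rangle$ for $i\in H$. By (1),
$$|s_i|\le\sqrt{Q_i}\quad(i\in H),\qquad|\langle g_i,\Delta\rangle|\le\beta\sqrt{Q_i}\quad(i\in U\setminus H).\tag{5}$$

Let $S=S_0\cup\{i\in I\cap H:s_i<0\}$. Since $w_t$ does not match $w$, convexity gives
$$\sum_{i\in S}\langle g_i,\Delta\rangle\ge\sum_{i\in S}(\ell_i(w_t)-\ell_i(w))>0.$$
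On $H$ we have $\|g_i\|_G\ge\beta$, so
$$\sum_{i\in S_0}\frac{\langle g_i,\Delta\rangle}{\beta}\ge\sum_{i\in I\cap H}(-s_i)_+ .$$
Now use $(-s)_++s/2=|s|/2$, and apply (5) to the indices outside $I$:
$$n\langle g,\Delta\rangle\ge\frac12\sum_{i\in H}|s_i|-\sum_{i\in U\setminus I}\sqrt{Q_i}.$$

We have the elementary inequalities $s^2\le2|s|+(s^2-4)_+$ and $\sqrt Q\le2+\frac14(Q-4)_+$. With (2), they give
$$\sum_{i\in H}|s_i|\ge\frac12\sum_{i\in H}s_i^2-16\epsilon n,\qquad\sum_{i\in U\setminus I}\sqrt{Q_i}\le10\epsilon n.$$
Therefore
$$\langle g,\Delta\rangle\ge\frac1{4n}\sum_{i\in H}s_i^2-18\epsilon.\tag{6}$$

For any $\|u\|_P\le1$, the same bounds give $|\langle g,u\rangle|\le\frac1n\sum_U\sqrt{Q(x_i,u)}\le2+8\epsilon\le3$. Thus $\|g\|_{\tilde P^{-1}}\le\|g\|_{P^{-1}}\le3$. Combining this with (6),
$$\|\Delta-\epsilon\tilde P^{-1}g\|_{\tilde P}^2=\|\Delta\|_P^2+\frac{\epsilon}{2n}\sum_{i\in H}s_i^2-2\epsilon\langle g,\Delta\rangle+\epsilon^2\|g\|^2_{\tilde P^{-1}}\le1+45\epsilon^2.$$
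Exact projection onto $\mathcal K$ does not increase the distance to $w$. Allowing for the projection error,
$$\|w_{t+1}-w\|_{\tilde P}^2\le\big(\sqrt{1+45\epsilon^2}+\epsilon^2/3\big)^2\le1+46\epsilon^2.\qquad∎$$

### B.5 Proof of Theorem 11

Work on the event of Lemma 5, which involves neither the losses nor the adversary. Let $\gamma=\delta/B$ and $\mathcal W=(1-\gamma)w^*+\gamma\mathcal K\subseteq\mathcal K$. By convexity, $\ell_i(w)\le\ell_i(w^*)+\delta$ for all $w\in\mathcal W$. So for (i) it suffices that some iterate match some point of $\mathcal W$ on $I$ with slack $0$.

Suppose this never happens. The first ellipsoid is $\mathcal K$. By Lemma 10, all $T$ rounds are completed and $\|w_{T+1}-w\|_{\bar P_{T+1}}\le1$ throughout $\mathcal W$. Since $\mathcal W$ is a ball of radius $\gamma R$, this forces $\bar P_{T+1}\preceq\gamma^{-2}\bar P_1$. By (3),
$$\Psi(\bar P_{T+1})-\Psi(\bar P_1)\le2D\log(B/\delta).$$

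On the other hand, consider one round.

- Step 1 lowers $\Psi$ by at most $D\epsilon^2$, by (3).
- Step 4 raises it by at least $\epsilon\eta/50\ge48D\epsilon^2$, by Lemma 8 with $h=\epsilon\eta/2$.
- Step 5 lowers it by at most $46D\epsilon^2$, by (3).

The total increase is at least $TD\epsilon^2>2D\log(B/\delta)$. This contradiction proves (i).

For (ii), let $w^*$ minimize $\mathcal R_{1-\epsilon}$, and let $I$ index its $\lceil(1-\epsilon)n\rceil$ smallest losses. Take $w_t$ and $S\subseteq I$ from (i). The losses are nonnegative, so
$$\mathcal R_{1-\Lambda\epsilon}(\hat w)\le\frac1n\sum_{i\in S}\ell_i(w_t)\le\frac1n\sum_{i\in I}\ell_i(w^*)+\delta=\mathcal R_{1-\epsilon}(w^*)+\delta.$$
The running time is treated in Appendix B.7. ∎

### B.6 Proof of Proposition 12

**(a)** Let $\nu=\mathcal N(0,\Sigma)$. We may assume that $\epsilon$ is small. From $\mathrm{poly}(d,1/\epsilon)$ contaminated samples, robust covariance estimation [DKK+16] returns in polynomial time a law $\hat\mu=\mathcal N(0,\hat\Sigma)$ such that, with probability $0.99$,
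$$\tau:=d_{\rm TV}(\nu,\hat\mu)=O(\epsilon\log(1/\epsilon)).$$
Run Figure 1 with design $\hat\mu$ and parameter $\epsilon'=C\epsilon\log(1/\epsilon)$. After a linear change of variables, this is Assumption 3 with $m=1$. It remains to show that the observed inputs differ from a $\hat\mu$-regular list in at most $\epsilon'n$ places, although $\hat\mu$ depends on the data.

Attach an independent uniform $\upsilon_i\in[0,1]$ to each clean input $x_i^\circ$. Retain it if $\upsilon_i\le(d\hat\mu/d\nu)(x_i^\circ)$. This compares $\log\upsilon_i$ with a quadratic in $x_i^\circ$. So the retention events and their intersections with the sets $A_M$ have VC dimension $\mathrm{poly}(N)$.

By Fact 16, the following hold with probability $0.99$, uniformly in $\hat\mu$ and $M$. The number of retained points in $A_M$ is within $\epsilon n/(4N)$ of $n(\nu\wedge\hat\mu)(A_M)$. The number $n_0$ of other points is within $\epsilon n/(4N)$ of $\tau n$.

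If $n_0>0$, let $\pi=(\hat\mu-\nu\wedge\hat\mu)/\tau$. By Fact 16, there exist $n_0$ points whose count in every $A_M$ is within $\epsilon n/(4N)$ of $n_0\pi(A_M)$. Substitute them for the points not retained. The resulting list is regular for $\hat\mu$. It differs from the observed list in at most $(\tau+2\epsilon)n\le\epsilon'n$ places.

**(b)** Skip Step 2 and take $U=[n]$. As in Lemma 5, the inputs are regular for $\nu$. With the new $L$, Lemma 6 gives $\mathbb E_\mu(Q-4)_+\le\epsilon/\kappa$. Hence $\mathbb E_\nu(Q-4)_+\le\epsilon$, and (2) follows from regularity. In Lemma 8 we obtain $\nu(A)\ge\epsilon$, so $\mu(A)\ge\epsilon/\kappa\ge e^{-L}$. The rest of the proof is unchanged. ∎

### B.7 Running Time

**Step 1.** Put $P_0=\bar P_t/\sqrt{1+\epsilon^2}$ and minimize the convex function $\operatorname{Tr}(P_0G)-F(G)$. It tends to infinity at infinity and at the boundary of the positive definite cone. So it has a minimizer $G_0$, and $\nabla F(G_0)=P_0$.

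This equation gives $G_0^{-1}\preceq NP_0$ and $\operatorname{Tr}(P_0G_0)=D$. Hence $P_0^{-1}/N\preceq G_0\preceq DP_0^{-1}$. After whitening by $P_0$, we minimize over matrices with spectrum in $[1/(2N),2D]$. The gradient is polynomially bounded there, so inverse-polynomial accuracy takes polynomial time.

If $G$ is within $\alpha$ of the minimum, the whole-space term of (4) shows that $G$ is within a factor $1\pm O(\sqrt{N\alpha})$ of $G_0$. By (1), $\nabla F(G)$ is within such a factor of $P_0$. Thus $\alpha=\epsilon^4/(CN)$ suffices.

**Step 2.** After whitening by $P$, we minimize the largest eigenvalue of an affine matrix function of $\omega$ over a polytope. All the matrices $\Pi_V(G)$ have whitened norm at most $N$. By Lemma 7, accuracy $\epsilon$ suffices.

**Step 5.** Since $z_iz_i^\top\preceq NP$, the condition number of $\tilde P$ is at most $e^{O(T\log2N)}$. Bisection on the multiplier of the constraint $\|w\|_2\le R$ therefore takes polynomially many steps. ∎

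## C Proofs for Kernelized Regression

**Proof of Corollary 13.** Use the squared loss. Let $I$ be the set of uncorrupted indices, and put $\bar\eta=\Lambda\epsilon$.

*Selection.* For iterates $w,w'$, sort the observed differences $\ell_i(w)-\ell_i(w')$. Delete the $b=\lfloor\epsilon n\rfloor$ largest and the $b$ smallest. Draw an arc $w\to w'$ if the remaining sum is negative, and orient ties arbitrarily. This defines a tournament.

The $j$th smallest uncorrupted difference is at most the $(j+b)$th smallest observed one. So if $w\to w'$, then $w$ matches $w'$ on $I$ with slack $0$, using the $n-2b$ smallest uncorrupted differences.

Select a vertex of largest out-degree. In any tournament, such a vertex reaches every other vertex in at most two arcs. By Theorem 11(i), it is joined to $w^*$ by a chain of at most three matches, each with slack at most $\delta$.

*Concentration.* Let $v$ range over the linear span of the features, with $\|v\|_{L^2(\mu)}=1$. Put $q=\log(1/\bar\eta)$ and $\tau=e\sigma q^{(m+1)/2}$. By Fact 18,
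$$\mathbb E(|\xi v|-\tau)_+\le\frac{\mathbb E|\xi v|^q}{\tau^{q-1}}\le\tau\bar\eta,\qquad\mathbb E\min(v^2,9^m)\ge1-\frac{\mathbb Ev^4}{4\cdot9^m}\ge\frac34.$$
Consider averages over the original clean sample. By symmetrization and contraction [Ver18], the expected uniform deviations of $\xi v$ and $(|\xi v|-\tau)_+$ are $O(\sigma\sqrt{N/n})$. That of $\min(v^2,9^m)$ is $O(\sqrt{N/n})$. In an orthonormal basis, the empirical Gram matrix has expected squared Frobenius error at most $9^mN^2/n$.

By Markov's inequality, the following therefore hold with probability $0.95$, for all such $v$ and all $S\subseteq I$ with $|S|\ge(1-\bar\eta)n$:
$$\frac12\le\frac58-9^m\bar\eta\le\frac1n\sum_{i\in S}v(x_i)^2\le2,\qquad\Big|\frac1n\sum_{i\in S}\xi_iv(x_i)\Big|\le2\tau\bar\eta+2\sigma\epsilon=:\zeta.$$

*Conclusion.* Suppose $w$ matches $w'$ on $I$ with slack $\delta$. Let $a$ and $a'$ be the $L^2(\mu)$ distances of $f_w$ and $f_{w'}$ from $f_{w^*}$. Expanding the squares on the common set gives
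$$a^2/2-2\zeta a\le2a'^2+2\zeta a'+\delta.$$
Hence $a\le2a'+4\zeta+\sqrt{2\delta}$. Applying this three times, starting from $a'=0$, bounds the error by $7(4\zeta+\sqrt{2\delta})$. Finally, $\zeta=O(\sigma\epsilon\log^{(5m+1)/2}(1/\epsilon))$. ∎

## D Proofs for Kernelized Classification

### D.1 Proof of Corollary 14

Let $\phi$ list the monomials of degree at most $m$. Use the loss $\ell(v,y)=\max_{a\ne y}(1+v_a-v_y)_+$, and let $w^*$ describe the given classifier. We first find a $w$ of norm $2^{\mathrm{poly}(N,\log(1/\epsilon))}$ whose loss is zero with probability at least $1-2\epsilon$.

On the cube, require zero loss at every pair $(x,y)$ that $w^*$ classifies correctly. This linear system has coefficients in $\{0,\pm1\}$ and is solved by a multiple of $w^*$. By Cramer's rule, it has a solution with entries at most $N!$ in absolute value.

In the Gaussian case, let $v_{ab}$ be the unit vector along $w_a^*-w_b^*$, for each pair where this difference is nonzero. A polynomial $p$ of degree $m$ satisfies $\Pr(|p|\le s\|p\|_2)=O(ms^{1/m})$ [CW01]. Together with Markov's inequality, this gives a rational $\gamma$ with $\log(1/\gamma)=O(\log(dk/\epsilon))$ such that, outside a set of measure $\epsilon$,
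$$|\langle v_{ab},\phi(x)\rangle|\ge\gamma\|\phi(x)\|_1\quad\text{for all these pairs.}$$
Round $v_{ab}$ entrywise to a rational $\tilde v_{ab}$, with error at most $\gamma/4$. The linear system in $(w,t)$
$$\|w_a-w_b-t_{ab}\tilde v_{ab}\|_\infty\le t_{ab}\gamma/4,\qquad t_{ab}\ge2/\gamma$$
is solved by a multiple of $w^*$. It therefore has a solution of polynomial bit length. Outside the exceptional set, the score differences of this solution have the same signs as the nonzero differences of $w^*$. Their magnitudes are at least $\|\phi(x)\|_1\ge1$, as required.

With high probability, this $w$ has zero loss on all but $4\epsilon n$ observed samples. Apply Theorem 11(ii) with $4\epsilon$ in place of $\epsilon$ and with $\delta=\epsilon$. Before doing so, replace by zero the loss of any sample with $\|x_i\|_2>nd$. With high probability this affects only corrupted samples, and it makes $\log B$ polynomial.

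A misclassified sample has loss at least $1$. So $\hat w$ misclassifies $O(\Lambda\epsilon n)$ of the original samples. The error sets have VC dimension $\mathrm{poly}(N)$ by Fact 17, and Fact 16 completes the proof. ∎

### D.2 Proof of Corollary 15

Let $w^*$ minimize the population risk, with value $r^*$. Since $0\in\mathcal K$, we have $r^*\le\log k$. So the loss of $w^*$ exceeds $(\log k)/\epsilon$ with probability at most $\epsilon$.

By Hoeffding's inequality, with high probability at most $2\epsilon n$ clean samples exceed this level, and the remaining losses sum to at most $(r^*+\epsilon)n$. Thus $\mathcal R_{1-3\epsilon}(w^*)\le r^*+\epsilon$ on the observed data.

Apply Theorem 11(ii) with $3\epsilon$ in place of $\epsilon$ and with $\delta=\epsilon$. Let $\bar\eta=O(\Lambda\epsilon)$ be the resulting trimmed fraction. Then $\mathcal R_{1-\bar\eta}(\hat w)\le r^*+2\epsilon$.

Put $\tau=\log(k/\bar\eta)$. At most $(\bar\eta+\epsilon)n\le2\bar\eta n$ original samples are absent from this trimmed sum. So the average of $\min(\ell(\hat w),\tau)$ over the original sample is at most $r^*+2\epsilon+2\bar\eta\tau$.

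The clipped loss lies in $[0,\tau]$ and is $2\|\phi(x)\|_2$-Lipschitz in $w$. Take a net of $\mathcal K$ with radius $\epsilon/\mathbb E\|\phi\|_2$. Apply Hoeffding's inequality on the net and Markov's inequality to the sample average of $\|\phi\|_2$. This shows that the empirical and population clipped risks differ by $O(\epsilon)$, uniformly on $\mathcal K$.

Finally, set
$$\hat p(y\mid x)=\frac{\mathrm{softmax}(f_{\hat w}(x))_y+\bar\eta/k}{1+\bar\eta}.$$
Then $-\log\hat p(y\mid x)\le\min(\ell(f_{\hat w}(x),y),\tau)+\bar\eta$. Taking expectations gives $r^*+O(\bar\eta\log(k/\bar\eta))$, which is the stated bound. ∎
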